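# A Short Proof of the Spectral Deflation Bound for Newton–Schulz Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Kang and Yang proved that deflating the dominant singular components of a matrix reduces the error of the classical Newton–Schulz iteration by a factor that is doubly exponential in the number of steps. Their proof computes the one-step residual by differentiation and integration, then propagates it through three inductions. We prove the same theorem, for every degree, depth and padding level, without computing the residual. The proof uses only two facts about the filter: it truncates the series of $(1-z)^{-1/2}$, and the coefficients of that series are positive and decreasing. A one-line identity then gives the signs of the residual's coefficients, and the theorem follows by comparing two sums term by term. The same comparison yields the absolute error bound and the companion result for semidefinite projection.

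## 1 Introduction

The polar factor of a matrix with compact singular value decomposition $M=U\Sigma V^\top$ is $\operatorname{polar}(M)=UV^\top$. Optimizers such as Muon approximate it using matrix products alone. The classical scheme of this kind is the Newton–Schulz iteration of degree $2d+1$ (Kovarik, 1970; Björck and Bowie, 1971),

$$
X_0=\frac{M}{\|M\|_F},\qquad X_{t+1}=\mathcal N_d(X_t):=h(I-X_tX_t^\top)\,X_t,\qquad t=0,\dots,L-1,
\tag{1}
$$

where $h$ is the Taylor polynomial of degree $d$ of $(1-z)^{-1/2}$ at zero.

**Spectral deflation.** The accuracy of (1) is governed by the smallest nonzero singular value of $X_0$, called its *spectral floor*. Sun, Kang and Yang (2026) raise the floor by setting the leading singular components aside before normalizing. Their main theorem says that raising it from $\ell$ to $\varphi$ multiplies the error by at most $\bigl((1-\varphi^2)/(1-\ell^2)\bigr)^{(d+1)^L}$.

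**The residual.** This statement compares two actual errors, so upper bounds on each of them do not imply it. One needs finer information about the polynomial

$$
f(z):=1-(1-z)h(z)^2,
$$

which updates the residual $z=1-x^2$ of a singular value $x$ in one step. The original proof gets this information from a closed formula for the coefficients of $f$. We ask:

> *Can the deflation bound be proved without computing the residual polynomial?*

It can. The signs of the coefficients suffice, and they can be read from the identity

$$
f=gh+(1-h),\qquad\text{where } g:=1-(1-z)h.
\tag{2}
$$

**Contributions.** (i) We use (2) to show in a few lines, with no calculus or coefficient recurrence, that $f$ has nonnegative coefficients. (ii) We deduce the full deflation theorem from a single termwise inequality (Theorem 1). (iii) We obtain the bound for projection onto the positive semidefinite (PSD) cone from the same inequality (Proposition 2). Both bounds are due to Sun, Kang and Yang, and the sign pattern of $f$ is classical (Kenney and Laub, 1991). Our contribution is the proof, which assumes only the binomial series and the singular value and spectral decompositions.

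**Organization.** §2 illustrates the mechanism and states the results. §3 compares the two proofs, and §4 concludes. Appendix A discusses earlier work. The complete proof of the main theorem is in Appendix B, and Appendix C treats the projection.

## 2 Spectral Deflation

**Notation.** We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(X)$ for the set of nonzero singular values of $X$. The integers $d\ge1$ and $L\ge0$ are arbitrary, and $N:=(d+1)^L$. A superscript $\circ L$ denotes $L$-fold composition.

### 2.1 The Residual Polynomial

By the binomial series,

$$
h(z)=\sum_{j=0}^d c_jz^j,\qquad c_j=4^{-j}\binom{2j}{j}=\frac12\cdot\frac34\cdots\frac{2j-1}{2j},
$$

so $1=c_0>c_1>\dots>c_d>0$. Expanding (1) gives $\mathcal N_d(X)=\sum_{i=0}^d a_i(XX^\top)^iX$ with $a_i=(-1)^i\sum_{j=i}^d c_j\binom ji$, which is the form used by Sun, Kang and Yang. The scalar maps for one step and for $L$ steps are

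$$
p(x):=x\,h(1-x^2),\qquad P:=p^{\circ L}.
$$

The mechanism behind (2) is that $f$ is the product $gh$ with its terms of degree at most $d$ deleted.

**Example 1 (The quintic filter).** For $d=2$ we have $h=1+\frac12z+\frac38z^2$ and $g=\frac12z+\frac18z^2+\frac38z^3$. Their product is

$$
gh=\underbrace{\tfrac12z+\tfrac38z^2}_{h-1}+\underbrace{\tfrac58z^3+\tfrac{15}{64}z^4+\tfrac9{64}z^5}_{f}.
$$

### 2.2 Error Analysis

**Deflated polar factor.** Let $M\in\mathbb R^{n\times m}$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_q$. Fix $1\le k<q$ and a padding parameter $\gamma\ge1$. Write $M=U_k\Sigma_kV_k^\top+R_k$, where the first term consists of the $k$ leading singular triplets. The baseline and deflated starting points are

$$
X^{\mathrm{base}}:=\frac{M}{\|M\|_F},\qquad
X^{\mathrm{def}}_\gamma:=\gamma^{-1}U_kV_k^\top+\frac{R_k}{\|R_k\|_F}.
$$

Set

$$
\ell:=\frac{\sigma_q}{\|M\|_F},\qquad
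\alpha_k:=\frac{\|M\|_F}{\|R_k\|_F}>1,\qquad
\varphi_k:=\min(\alpha_k\ell,\gamma^{-1}).
$$

The next statement is Theorem 1 of Sun, Kang and Yang (2026), including the absolute bound added in their appendix.

**Theorem 1 (Deflation bound).** *We have $\sigma(X^{\mathrm{base}})\subset[\ell,1]$ and $\sigma(X^{\mathrm{def}}_\gamma)\subset[\varphi_k,1]$. For all $d\ge1$ and $L\ge0$,*

$$
\bigl\|\operatorname{polar}(M)-\mathcal N_d^{\circ L}(X^{\mathrm{def}}_\gamma)\bigr\|_2\le(1-\varphi_k^2)^{(d+1)^L}.
\tag{3}
$$

*If $\gamma^{-1}>\ell$, then also*

$$
\frac{\bigl\|\operatorname{polar}(M)-\mathcal N_d^{\circ L}(X^{\mathrm{def}}_\gamma)\bigr\|_2}
{\bigl\|\operatorname{polar}(M)-\mathcal N_d^{\circ L}(X^{\mathrm{base}})\bigr\|_2}
\le\left(\frac{1-\varphi_k^2}{1-\ell^2}\right)^{(d+1)^L}<1.
\tag{4}
$$

Appendix B derives (3) and (4) as two cases of one scalar inequality.

**Deflated PSD projection.** Let $Z=\sum_{i=1}^q\lambda_iu_iu_i^\top$ be symmetric, with orthonormal $u_i$ and with $\sigma_i:=|\lambda_i|$ positive and nonincreasing. Its projection onto the PSD cone is $\Pi:=\sum_i\max(\lambda_i,0)u_iu_i^\top$. Fix $\gamma\ge1$ and $1\le k<q$ with $\sigma_{k+1}<\sigma_1$. In this setting we put

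$$
R_k:=\sum_{i>k}\lambda_iu_iu_i^\top,\qquad \ell:=\frac{\sigma_q}{\sigma_1},\qquad \alpha_k:=\frac{\sigma_1}{\sigma_{k+1}}>1,
$$

$$
X^{\mathrm{base}}:=\frac Z{\sigma_1},\qquad
X^{\mathrm{def}}_\gamma:=\gamma^{-1}\sum_{i\le k}\operatorname{sign}(\lambda_i)u_iu_i^\top+\frac{R_k}{\sigma_{k+1}}.
$$

The two approximations of $\Pi$ are

$$
\begin{aligned}
\widehat\Pi^{\mathrm{base}}&:=\tfrac12Z\bigl(I+\mathcal N_d^{\circ L}(X^{\mathrm{base}})\bigr),\\
\widehat\Pi^{\mathrm{def}}_\gamma&:=\sum_{i\le k}\max(\lambda_i,0)u_iu_i^\top+\tfrac12R_k\bigl(I+\mathcal N_d^{\circ L}(X^{\mathrm{def}}_\gamma)\bigr).
\end{aligned}
$$

**Proposition 2 (Projection bound).** *We have $\sigma(X^{\mathrm{base}})\subset[\ell,1]$ and $\sigma(X^{\mathrm{def}}_\gamma)\subset\{\gamma^{-1}\}\cup[\alpha_k\ell,1]$. The matrix $\widehat\Pi^{\mathrm{def}}_\gamma$ is independent of $\gamma$, and*

$$
\|\Pi-\widehat\Pi^{\mathrm{def}}_\gamma\|_2
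\le\frac{\sigma_{k+1}}2\max_{\alpha_k\ell\le y\le1}y(1-y^2)^N
\le\frac{\sigma_{k+1}}2(1-\alpha_k^2\ell^2)^N,
\tag{5}
$$

$$
\frac{\|\Pi-\widehat\Pi^{\mathrm{def}}_\gamma\|_2}{\|\Pi-\widehat\Pi^{\mathrm{base}}\|_2}
\le\left(\frac{1-\alpha_k^2\ell^2}{1-\ell^2}\right)^N<1.
\tag{6}
$$

This is Proposition 2 of the same paper. Appendix C proves it by applying the scalar inequality to each eigenvalue.

## 3 Comparison with the Original Proof

Both proofs pass from matrices to scalars in the same standard way, and both convert $1-P^2$ into $1-P$ by dividing by $1+P$. The remaining scalar analysis makes up most of the original argument. The table shows what replaces each part of it.

| Fact needed | Sun, Kang and Yang (2026, Appendix B) | This note |
|---|---|---|
| Structure of $f$ | Recurrence for the $c_j$, telescoping formula for $p'$, differentiation of $f$, termwise integration | Identity (2) |
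| Monotonicity of $P$ | Formula for $p'$ | Read from (7) |
| Nonzero baseline error | Induction on the residual | Read from (7) |
| Ratio bound | Induction on a quotient of residuals, using a monotone auxiliary polynomial | Termwise inequality (8) |
| Absolute bound | A separate induction | The case $x=0$ of (8) |

In the new proof no error estimate is carried from one step to the next. Iteration is handled by the fact that composing polynomials with nonnegative coefficients gives another such polynomial and multiplies the orders of vanishing at zero.

## 4 Conclusion

The deflation bound holds because the final residual is a convex combination of powers of the initial residual, all with exponent at least $(d+1)^L$. That in turn follows from the decrease of the coefficients of $(1-z)^{-1/2}$. Like the original theorem, the result concerns exact deflation and the classical coefficients. It makes no assertion about the retuned filters used in practice.

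### AI use statement

This note was written by an AI system. Its proofs involve no machine computation.

## References

D. A. Bini, N. J. Higham and B. Meini (2005). Algorithms for the matrix $p$th root. *Numerical Algorithms* 39, 349–378.

Å. Björck and C. Bowie (1971). An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM Journal on Numerical Analysis* 8, 358–364.

C.-H. Guo and D. Lu (2018). A study of Schröder's method for the matrix $p$th root using power series expansions. arXiv:1807.04251.

C. Kenney and A. J. Laub (1991). Rational iterative methods for the matrix sign function. *SIAM Journal on Matrix Analysis and Applications* 12, 273–291.

G. Y. Kim and M. Oh (2026). Convergence of Muon with Newton–Schulz. *ICLR 2026*. arXiv:2601.19156.

O. Kouba (2011). A note on the positivity of the coefficients of some power series expansions. arXiv:1104.0470.

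Z. Kovarik (1970). Some iterative methods for improving orthonormality. *SIAM Journal on Numerical Analysis* 7, 386–389.

S. Lakić (1998). On the computation of the matrix $k$-th root. *ZAMM* 78, 167–172.

H. Sun, S. Kang and H. Yang (2026). Spectral deflation for factorization-free matrix filtering in Muon and semidefinite programming. arXiv:2609.21102. Our comparison is with the September version; the December revision states the same main theorem.

## Appendix A. Related Work

**Finite-step Newton–Schulz bounds.** The closest work is Sun, Kang and Yang (2026), which contains the only earlier proof of (4) known to us. Kim and Oh (2026) prove $f(z)\le z^{d+1}$ on $[0,1]$ and deduce an absolute bound of the form (3). That inequality alone gives no lower bound on the baseline error, so it does not yield (4).

**Residuals with nonnegative coefficients.** Sign patterns of residuals are an established tool for matrix iterations. Kenney and Laub (1991) obtain positivity by hypergeometric methods for a family of Padé sign iterations that includes $p$. Lakić (1998) treats Taylor iterations for inverse roots, and Bini, Higham and Meini (2005, Proposition 6.1) treat the inverse Newton iteration. Kouba (2011) gives a general positivity criterion, proved through a logarithmic derivative and a coefficient recurrence. The step from one iteration to many is also known: Guo and Lu (2018, Lemma 2) propagate nonnegative coefficients by composition for Schröder's method, just as we do below.

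We therefore do not claim the statement of Lemma 3 as new. Quoting it would leave the main work to another paper, whereas (2) proves it outright. We know of no earlier use of (2) for this purpose. Our accounts of Kenney and Laub and of Lakić are from memory and have not been checked against their texts.

## Appendix B. Proof of Theorem 1

We first expand the residual after $L$ steps. We then compare the expansion at two points, and finally take those points to be the spectral floors.

**Lemma 3 (The residual is a convex combination of powers).** *There are finitely many weights $w_j\ge0$, with sum one, such that*

$$
1-P(x)^2=\sum_{j\ge N}w_j(1-x^2)^j.
\tag{7}
$$

*Proof.* Since $h$ agrees with $(1-z)^{-1/2}$ through degree $d$, the polynomial $f=1-(1-z)h^2$ has no terms of degree at most $d$. Since the $c_j$ are positive and decreasing,

$$
g=1-(1-z)h=\sum_{j=1}^d(c_{j-1}-c_j)z^j+c_dz^{d+1}
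$$

has nonnegative coefficients. Now $f=gh+(1-h)$, and $1-h$ has degree $d$. So above degree $d$ the coefficients of $f$ are those of $gh$, which are nonnegative.

Thus $f^{\circ L}$ has nonnegative coefficients and is divisible by $z^N$. From $1-p(x)^2=f(1-x^2)$ we get $1-P(x)^2=f^{\circ L}(1-x^2)$, which is (7). Setting $x=0$ gives $\sum_j w_j=1$. ∎

*Proof of Theorem 1.* On $[0,1]$ we have $p\ge0$ by definition, and $p^2\le1$ by (7) with $L=1$. Hence $p$, and so $P$, maps $[0,1]$ into itself. By (7), $P$ is then nondecreasing on $[0,1]$, and $P<1$ on $[0,1)$.

Let $0\le x<y\le1$, and put $\rho:=(1-y^2)/(1-x^2)\in[0,1)$. Since $\rho^j\le\rho^N$ for $j\ge N$ and $P(y)\ge P(x)$, equation (7) gives

$$
1-P(y)=\frac{\sum_{j\ge N}w_j\,\rho^j(1-x^2)^j}{1+P(y)}
\le\frac{\rho^N\bigl(1-P(x)^2\bigr)}{1+P(x)}
=\rho^N\bigl(1-P(x)\bigr).
\tag{8}
$$

With $U,V$ from the compact singular value decomposition of $M$, both starting points have the form $U\operatorname{diag}(s)V^\top$, where

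$$
s^{\mathrm{base}}=\frac{(\sigma_1,\dots,\sigma_q)}{\|M\|_F},\qquad
s^{\mathrm{def}}=\Bigl(\underbrace{\gamma^{-1},\dots,\gamma^{-1}}_{k},\frac{\sigma_{k+1}}{\|R_k\|_F},\dots,\frac{\sigma_q}{\|R_k\|_F}\Bigr).
$$

All entries lie in $(0,1]$, and the smallest are $\ell$ and $\varphi_k$ respectively. This proves the two spectral inclusions.

The map $\mathcal N_d$ keeps $U$ and $V$ and applies $p$ to each entry of $s$. The error after $L$ steps is therefore

$$
\bigl\|U\operatorname{diag}\bigl(1-P(s_i)\bigr)V^\top\bigr\|_2=1-P\bigl(\min_i s_i\bigr).
$$

This equals $1-P(\ell)$ for the baseline and $1-P(\varphi_k)$ after deflation.

Taking $(x,y)=(0,\varphi_k)$ in (8) proves (3). If $\gamma^{-1}>\ell$, then $\ell<\varphi_k\le1$, because $\alpha_k>1$. In particular $1-P(\ell)>0$, and taking $(x,y)=(\ell,\varphi_k)$ in (8) proves (4). ∎

## Appendix C. Proof of Proposition 2

Put $x_i:=\sigma_i/\sigma_1$. The nonzero singular values of $X^{\mathrm{base}}$ are the $x_i\in[\ell,1]$. Those of $X^{\mathrm{def}}_\gamma$ are $\gamma^{-1}$ and, for $i>k$, the numbers $y_i:=\alpha_kx_i=\sigma_i/\sigma_{k+1}\in[\alpha_k\ell,1]$. This proves the inclusions.

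For symmetric $X$ we have $\mathcal N_d^{\circ L}(X)=P(X)$. The polynomial $P$ is odd, $\max(\lambda_i,0)=(\lambda_i+\sigma_i)/2$, and $R_ku_i=0$ for $i\le k$. Hence

$$
\Pi-\widehat\Pi^{\mathrm{base}}=\sum_{i=1}^q\frac{\sigma_i}2\bigl(1-P(x_i)\bigr)u_iu_i^\top,\qquad
\Pi-\widehat\Pi^{\mathrm{def}}_\gamma=\sum_{i>k}\frac{\sigma_i}2\bigl(1-P(y_i)\bigr)u_iu_i^\top.
$$

The second sum does not involve $\gamma$. All coefficients are nonnegative, so the spectral norm of each sum is its largest coefficient. The first norm is positive because $x_q=\ell<1$.

For $i>k$, inequality (8) at $(0,y_i)$ bounds the $i$th deflated coefficient by $\frac12\sigma_{k+1}y_i(1-y_i^2)^N$. This gives (5).

Inequality (8) at $(x_i,y_i)$ bounds the same coefficient by $\rho_i^N$ times the $i$th baseline coefficient, where

$$
0\le\rho_i=\frac{1-\alpha_k^2x_i^2}{1-x_i^2}
=\alpha_k^2-\frac{\alpha_k^2-1}{1-x_i^2}
\le\frac{1-\alpha_k^2\ell^2}{1-\ell^2}<1,
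$$

because $0<\ell\le x_i<1$ and $\alpha_k>1$. Taking the maximum over $i>k$ proves (6). ∎
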